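\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\PN}{\bm P_\xi^N}
\newcommand{\longthmtitle}[1]{\mbox{}{\bf \textit{(#1).}}}
\allowdisplaybreaks

\title[The smallest ambiguity sets under independence]{The smallest Wasserstein ambiguity sets for independent uncertainty components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

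\begin{abstract}
Independence among the components of an uncertain vector lets Wasserstein ambiguity sets shrink faster with the number of samples. This paper determines how small these sets can be when the number $n$ of components is large. We find the minimax rate jointly in $n$ and the sample size $N$, for every finite Wasserstein order and every $\ell_q$ product metric. The rate is sharp up to constants outside two critical component dimensions. For scalar components and the Euclidean $1$-Wasserstein distance, a fixed accuracy takes order $n^{3/2}$ samples, while component-wise transport budgets need order $n^2$. To treat each distribution individually, we prove a tensorization formula that recovers the $1$-Wasserstein distance between two product measures from their marginals, up to a logarithmic factor. The formula is evaluated by a second-order cone program of polynomial size, even when the measures have exponentially many atoms. In the Euclidean case it gives a data-driven radius that is within a factor $O(\sqrt{\log N})$ of the smallest valid one, up to an additive term of parametric order.
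\end{abstract}

\maketitle

\section{Introduction}

Large engineered systems are exposed to many sources of randomness, and the data available for each source are usually scarce. Distributionally robust optimization (DRO) copes with this by optimizing against all distributions in an ambiguity set. If the set contains the data-generating distribution, it certifies every decision and every cost at once. This matters in control, where many problems are solved with the same data. The price is a conservativeness proportional to the size of the set.

Wasserstein balls are a standard choice, since their DRO problems have convex duals~\cite{MK18,GK23} and their radius can be tuned through concentration bounds~\cite{FG15}. Their drawback is that the radius decays very slowly with the number of samples in high dimension, and no estimator avoids this without further assumptions~\cite{SP18}.

Chaouach, Oomen, and Boskos~\cite{COB23} showed that independence is such an assumption. When the uncertainty has $n$ independent components of dimension $d$, they center the ambiguity set at the product of the empirical marginals and give each component its own transport budget. The resulting multi-transport hyperrectangle (MTH) shrinks with the sample size $N$ at the rate of a single component. In~\cite{COB25}, which is our starting point, they reformulate DRO problems over MTHs as convex programs and quantify how clustering the center enlarges the set. A related model with identically distributed components is studied in~\cite{KFT25}.

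These results settle the exponent of $N$. Whether independence removes the curse of dimensionality also depends on the exponent of $n$, since $n$ is the parameter that grows with the system. The bounds of~\cite{COB23} add up the errors of the components, which is exact when the Wasserstein order $p$ equals the exponent $q$ of the product metric. It is not exact in the most common setting, the $1$-Wasserstein distance with the Euclidean norm. The minimax results that we know for product measures in Wasserstein distance keep $n$ fixed (see, e.g.,~\cite{Scr26}). The dependence on $n$ has been studied for other criteria, such as total variation on finite domains~\cite{GHTZ21} and uniform estimation of events~\cite{HMS26}.

The underlying obstacle is that for $p<q$ the distance between two product measures is not a function of the distances between their marginals. A special case is the total variation distance, whose tensorization is studied in~\cite{Kak48,Kon24}. It is \#P-hard to compute for product measures~\cite{BGM23}, but admits a randomized approximation scheme~\cite{FGJW23}. Other transport problems with a product marginal are also \#P-hard~\cite{TSKN22}. For identically distributed components, \cite{Yu23} gives asymptotic formulas for the probability that an additive transport cost exceeds a threshold. We are not aware of a nonasymptotic formula for the Euclidean $1$-Wasserstein distance that is accurate within less than a power of $n$.

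In this paper we determine the smallest possible size of an ambiguity set under independence. Our first contribution is the minimax rate in $n$ and $N$ for all $p$, $q$, and $d$ (Theorem~\ref{thm:minimax}). It has an intermediate regime $2p<d<2q$ in which the critical length scale is $(n/N)^{1/d}$. A Wasserstein ball around the product empirical distribution attains this rate, while MTHs of every order can miss it by a power of $n$ (Proposition~\ref{prop:gap}). Our second contribution is a tensorization formula for the $1$-Wasserstein distance between arbitrary product measures on compact metric spaces (Theorem~\ref{thm:formula}). It combines component-wise transport costs with a Hellinger constraint, and its constants do not depend on $n$. Our third contribution uses the formula to compute, in polynomial time, a radius that is nearly the smallest valid one for the distribution at hand (Theorem~\ref{thm:radius}).

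Several of our tools are borrowed. The minimax upper bound combines dyadic couplings~\cite{DSS13,FG15} with the Hellinger analysis of the product empirical distribution in~\cite{GHTZ21}, and the lower bound uses Assouad's method~\cite{Tsy09}. Hellinger and transport costs are also combined in unbalanced optimal transport~\cite{LMS18}. One half of our formula uses Marton's entropy bound for conditioned product measures~\cite{Mar86}. The other half rests on a differential inequality for paths of product measures, which we obtain from the random bipartition argument of decoupling theory~\cite{dlPG99}.

Section~\ref{sec:prelim} collects notation and Section~\ref{sec:problem} states the problem. Section~\ref{sec:minimax} gives the optimal rates. In Section~\ref{sec:formula} we establish the tensorization formula, and in Section~\ref{sec:radius} we use it to tune the ambiguity radius. Section~\ref{sec:example} compares balls and MTHs in an example. The remaining proofs are in the Appendix.

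\section{Preliminaries and notation}\label{sec:prelim}

We write $[n]:=\{1,\ldots,n\}$, use natural logarithms, and adopt the conventions $1/\infty=0$ and $0^0=0$. Given compact metric spaces $(\Xi_k,\rho_k)$, $k\in[n]$, and $q\in[1,\infty]$, we equip $\Xi:=\Xi_1\times\cdots\times\Xi_n$ with the metric
\[
\rho(\zeta,\xi):=\big\|\big(\rho_k(\zeta_k,\xi_k)\big)_{k\in[n]}\big\|_q
\]
and denote its diameter by $D$. Products over subsets of $[n]$ are metrized in the same way.

\textit{Optimal transport:} The Wasserstein distance $W_p(P,Q)$ is the least $L^p$ norm of $\rho(X,Y)$ over all couplings $(X,Y)$ of $P$ and $Q$. We denote the set of couplings by $\mathcal C(P,Q)$, and the ball with center $Q$ and radius $\eps$ by $\mathcal B_p(Q,\eps)$. The factors of a product distribution $P$ are written $P_k$. For product distributions,
\begin{equation}\label{eq:additive}
W_q(P,Q)=\big\|\big(W_q(P_k,Q_k)\big)_{k\in[n]}\big\|_q .
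\end{equation}
The \emph{component-wise mixture} of product distributions $P^i$ with weights $w_i$ is the product distribution $\bigotimes_k\sum_iw_iP^i_k$. Mixing optimal couplings shows the following.
\begin{itemize}
\item[(M)] If $W_q(P^i,Q^i)\le t$ for all $i$, then component-wise mixtures of the $P^i$ and of the $Q^i$ with the same weights are at $W_q$ distance at most $t$.
\end{itemize}
For a signed measure $\alpha$, let $|\alpha|$ be the total mass of its variation. If $\alpha$ has total mass zero, let $\|\alpha\|$ be the supremum of $\int f\,{\rm d}\alpha$ over all $1$-Lipschitz functions $f$. Kantorovich--Rubinstein duality~\cite{Vil09} states that $W_1(P,Q)=\|P-Q\|$.

\textit{Divergences:} We write $\TV(P,Q):=\frac12|P-Q|$, and $\KL$ for the relative entropy. For nonnegative measures let $H(\mu,\nu)^2:=\int(\sqrt{{\rm d}\mu}-\sqrt{{\rm d}\nu})^2$, which is jointly convex and positively homogeneous. For probability distributions, $\TV\le H$ and $H^2\le\min\{2,\KL\}$; see~\cite{Tsy09}. On product distributions we use the metric
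\[
\sH(P,Q):=\Big(\sum_{k=1}^nH(P_k,Q_k)^2\Big)^{1/2}\ \ge\ H(P,Q).
\]
If $P$ is a product distribution and $R$ is any distribution with marginals $R_k$, then~\cite{BLM13}
\begin{equation}\label{eq:superadd}
\sum_{k=1}^n\KL(R_k\|P_k)\le\KL(R\|P).
\end{equation}
Finally, if $\widehat\mu$ is the empirical distribution of $N$ independent samples from a distribution $\mu$ on $K$ points, then by~\cite{Agr20},
\begin{equation}\label{eq:agrawal}
\bE\exp\big(\tfrac N2\KL(\widehat\mu\|\mu)\big)\le2^{K-1}.
\end{equation}

\section{Problem formulation}\label{sec:problem}

Consider the DRO problem
\begin{equation}\label{eq:DRO}
\inf_{x\in\mathcal X}\ \sup_{P\in\mathcal P^N}\bE_P[f(x,\xi)],
\end{equation}
where the ambiguity set $\mathcal P^N$ is built from i.i.d.\ samples $\xi^1,\ldots,\xi^N$ of an unknown distribution $P_\xi$ on $\Xi$. The following assumption is in force throughout.

\begin{assumption}\label{ass:indep}
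\longthmtitle{Independent components} The distribution of $\xi$ is a product $P_\xi=P_{\xi_1}\otimes\cdots\otimes P_{\xi_n}$.
\end{assumption}

\subsection{Component-wise transport budgets}

Let $P^N_{\xi_k}$ be the empirical distribution of the $k$th component, and let $\PN:=P^N_{\xi_1}\otimes\cdots\otimes P^N_{\xi_n}$ be the product empirical distribution. It has up to $N^n$ atoms. The MTH $\mathcal T_p(\PN,\bm\eps)$ of~\cite{COB23,COB25} consists of the distributions $P$ that admit a coupling $\pi\in\mathcal C(\PN,P)$ with
\[
\int\rho_k(\zeta_k,\xi_k)^p\,{\rm d}\pi(\zeta,\xi)\le\eps_k^p\qquad\text{for all }k\in[n].
\]
For components of dimension $d>2p$, the budgets that guarantee containment of $P_\xi$ are of order $N^{-1/d}$. The radius of the enclosing ball given in~\cite[Propositions 4.6 and 5.2]{COB23} is then at best of order
\begin{equation}\label{eq:old}
n^{1/\min\{p,q\}}N^{-1/d}.
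\end{equation}

\subsection{Size of an ambiguity set}

Suppose that $\mathcal P^N$ contains $P_\xi$. By duality, the largest amount by which the inner supremum in~\eqref{eq:DRO} overestimates the true expectation of a $1$-Lipschitz cost is $\sup_{P\in\mathcal P^N}W_1(P,P_\xi)$. This lies between half the $W_1$ diameter of $\mathcal P^N$ and the full diameter. We therefore ask two questions. \textit{What is the smallest Wasserstein diameter that an ambiguity set with prescribed confidence can guarantee over all product distributions?} And, since a given distribution may be much easier than the worst one, \textit{can the smallest valid radius $W_1(\PN,P_\xi)$ be approximated from the data in time polynomial in $n$ and $N$?}

\section{Optimal shrinkage rates under independence}\label{sec:minimax}

In this section we answer the first question when each $\Xi_k$ is the cube $[0,1]^d$ with the maximum norm. Other norms on the components only change the constants. For $s\in[1,\infty]$ let $r_s:=n^{1/s}N^{-1/\max\{d,2s\}}$, and define
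\begin{equation}\label{eq:rate}
r(n,N):=\begin{cases}
n^{1/(2q)}\,(n/N)^{1/\max\{d,2p\}}&\text{if $p\le q$, $d<2q$, and $N>n$},\\
r_q&\text{in all other cases with $p\le q$},\\
\max\{r_p,r_q\}&\text{if $p>q$}.
\end{cases}
\end{equation}

\begin{thm}\label{thm:minimax}
\longthmtitle{Minimax size of ambiguity sets} Let $p\in[1,\infty)$ and $q\in[1,\infty]$. Set $\Lambda:=1+\log N$ if $d\in\{2p,2q\}$ and $\Lambda:=1$ otherwise. There are $c,C>0$, depending only on $p,q,d$, such that the following hold for all $n$ and $N$.

\noindent(i) For every product distribution $P_\xi$ and $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
W_p(\PN,P_\xi)\le C\Lambda\Big(1+\frac{\log(1/\beta)}{n}\Big)^{1/2}r(n,N).
\]

\noindent(ii) For every estimator $\widehat P$ there is a product distribution $P_\xi$ under which $W_p(\widehat P,P_\xi)\ge c\,r(n,N)$ with probability at least $1/6$.

\noindent(iii) Suppose that $\bP(P_\xi\in\mathcal P^N)\ge11/12$ for every product distribution $P_\xi$. Then, under one of them, the $W_p$ diameter of $\mathcal P^N$ is at least $c\,r(n,N)$ with probability at least $1/12$.
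\end{thm}

The proof is in the Appendix. Thus a ball around $\PN$ is optimal among all ambiguity sets, convex or not, up to the factor $\Lambda$ and a constant. Confidence levels as high as $1-e^{-n}$ cost only a constant factor. For $p=1$, $q=2$, and $N>n$, the theorem gives the following table, where the columns $d=2$ and $d=4$ hold up to logarithms.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|ccc}
&d=1,2&d=3&d\ge4\\\hline
\text{optimal size}&n^{3/4}N^{-1/2}&n^{7/12}N^{-1/3}&n^{1/2}N^{-1/d}\\
\text{samples for a fixed accuracy}&n^{3/2}&n^{7/4}&n^{d/2}\\
\text{samples when adding $W_1$ budgets}&n^2&n^3&n^d
\end{array}
\]
For $q=\infty$, order $n$ samples give a fixed accuracy in every dimension $d\neq2p$. For $p=q$ and $d>2p$, the theorem shows that the order~\eqref{eq:old} cannot be improved.

The gain for $p<q$ comes from couplings that are not products. It is cheaper to move many components together on a rare event than to move each of them on its own event. The next lemma quantifies this.

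\begin{lemma}\label{lem:hamming}
\longthmtitle{Moving components together} Let $P,Q$ be product distributions with $n$ finitely supported factors, and let $h:=\sH(P,Q)$. They admit a coupling in which the number $B$ of unequal components satisfies
\[
\bE B^\alpha\le n^{\alpha/2}\min\{h,h^\alpha\}\qquad\text{for all }\alpha\in[0,1].
\]
\end{lemma}

\begin{proof}
The least value of $\bE B$ over all couplings is $\sum_k\TV(P_k,Q_k)\le\sqrt n\,h$. The Hamming cost is a metric, so by duality this value depends only on $P-Q$. Hence it is attained by a coupling that leaves the common mass of $P$ and $Q$ in place. For this coupling, $\bP(B>0)=\TV(P,Q)\le\min\{1,h\}$. H\"older's inequality gives $\bE B^\alpha\le\min\{1,h\}^{1-\alpha}(\sqrt n\,h)^\alpha$, as claimed.
\end{proof}

\begin{rem}\label{rem:marginals}
\longthmtitle{Marginal distances do not suffice} Let $\Xi_k=\{0,1\}$, $q=2$, and $\eta=1/(2n)$. By Lemma~\ref{lem:hamming}, the products of Bernoulli distributions with parameters $1/2$ and $1/2+\eta$ are at $W_1$ distance at most $n^{-1/4}$. With parameters $0$ and $\eta$, the distance is at least $1-(1-\eta)^n>1/3$. The marginal Wasserstein distances of every order are the same in both cases. Any estimate based on them alone can therefore be off by a power of $n$.
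\end{rem}

\section{A tensorization formula for the 1-Wasserstein distance}\label{sec:formula}

We now return to arbitrary compact metric spaces. The following definition supplies the information that the marginal distances miss.

\begin{dfn}\label{dfn:S}
\longthmtitle{Admissible decompositions} Let $P,Q$ be product distributions on $\Xi$. An admissible decomposition consists of finitely many weights $w_i\ge0$ with sum one and product distributions $P^i,Q^i$ such that
\begin{gather}
P_k=\sum_iw_iP_k^i\quad\text{and}\quad Q_k=\sum_iw_iQ_k^i\qquad\text{for all }k,\label{eq:mix}\\
\sH(P^i,P)^2\le2\quad\text{and}\quad\sH(Q^i,Q)^2\le2\qquad\text{for all }i.\label{eq:hel}
\end{gather}
We denote by $\sS(P,Q)$ the infimum of $\sum_iw_iW_q(P^i,Q^i)$ over all admissible decompositions.
\end{dfn}

By~\eqref{eq:additive}, this definition involves only measures on the individual spaces $\Xi_k$. One can think of $i$ as an event of probability $w_i$ on which all components move together. Condition~\eqref{eq:hel} limits how much such an event may reveal about independent components.

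\begin{thm}\label{thm:formula}
\longthmtitle{Tensorization of $W_1$} For all product distributions $P,Q$ on $\Xi$, all $q\in[1,\infty]$, and all $p\in(1,\infty)$,
\begin{equation}\label{eq:sandwich}
\frac1{C_0}W_1(P,Q)\le\sS(P,Q)\le11\Big(\frac p{p-1}\Big)^{1-1/q}W_p(P,Q),
\end{equation}
where $C_0:=3650$. In particular, if $P\ne Q$, then
\begin{equation}\label{eq:log}
\frac1{C_0}\le\frac{\sS(P,Q)}{W_1(P,Q)}\le30\Big(2+\log\frac D{W_1(P,Q)}\Big)^{1-1/q}.
\end{equation}
\end{thm}

We have not optimized the constants. The first inequality in~\eqref{eq:sandwich} is the less evident one. Condition~\eqref{eq:mix} only concerns the marginals, and $\sum_iw_iP^i$ is in general different from $P$, so a decomposition does not directly give a coupling with the stated cost. Letting each component choose its index $i$ independently does give a coupling, but the resulting bound charges piece $i$ with $w_i^{1/q}$ in place of $w_i$. The next lemma recovers the linear dependence on the weight. Dots denote derivatives with respect to $s$.

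\begin{lemma}\label{lem:speed}
\longthmtitle{Distance controls speed} Let $A,B,A',B'$ be product distributions with
\[
\sH(A,B)^2\le8,\quad\sH(A',B')^2\le8,\quad W_q(A,A')\le t,\quad W_q(B,B')\le t.
\]
For $s\in[0,1]$ let $\mu(s):=\bigotimes_k((1-s)A_k+sB_k)$, define $\mu'(s)$ in the same way from $A',B'$, and let $\phi:=\mu-\mu'$. Then $\|\dot\phi(0)\|\le32Vt$, where $V:=57$.
\end{lemma}

\begin{proof}
\textit{Step 1: $|\dot\mu(s)|\le V$ and $|\dot\mu'(s)|\le V$ for all $s$.} Let $\nu_k:=B_k-A_k$, so that
\[
\dot\mu=\sum_k\nu_k\otimes\bigotimes_{l\ne k}\mu_l .
\]
Fix $k$ and let $H_k:=H(A_k,B_k)$. Let $a,b$ be densities of $A_k,B_k$ with respect to a common measure, and let $m:=(1-s)a+sb$. Consider the set $G$ on which $0<\max\{a,b\}\le4\min\{a,b\}$. Then
\[
\frac{(b-a)^2}m\le9(\sqrt b-\sqrt a)^2\ \text{ on }G,\qquad|b-a|\le3(\sqrt b-\sqrt a)^2\ \text{ off }G.
\]
Let $z_k:=(b-a)/m$ on $G$ and $z_k:=0$ elsewhere. We get $\nu_k=z_k\mu_k+\gamma_k$ with $\int z_k^2\,{\rm d}\mu_k\le9H_k^2$ and $|\gamma_k|\le3H_k^2$. Since $\nu_k$ has mass zero, also $|\int z_k\,{\rm d}\mu_k|\le3H_k^2$. The $z_k$ are independent under $\mu$, so
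\[
|\dot\mu|\le\int\Big|\sum_kz_k\Big|\,{\rm d}\mu+\sum_k|\gamma_k|\le3\,\sH(A,B)+6\,\sH(A,B)^2\le V.
\]
The same argument applies to $\mu'$.

\textit{Step 2: $\|\ddot\phi(s)\|\le8V\|\dot\phi(s)\|$.} For $S\subset[n]$, a subscript $S$ denotes the marginal on the components in $S$. Taking marginals commutes with differentiation, and it increases neither $|\cdot|$ nor $\|\cdot\|$. Moreover, sections of a $1$-Lipschitz function are $1$-Lipschitz. Hence, for signed measures $\alpha,\gamma$ on complementary sets of components, where $\alpha$ has mass zero,
\begin{equation}\label{eq:tensor}
\|\alpha\otimes\gamma\|\le\|\alpha\|\,|\gamma|.
\end{equation}
Now $\ddot\mu$ is the sum of $\nu_k\otimes\nu_l\otimes\bigotimes_{j\ne k,l}\mu_j$ over all ordered pairs $k\ne l$, while $\dot\mu_S\otimes\dot\mu_{S^c}$ is the same sum restricted to $k\in S$ and $l\notin S$. For a uniformly random subset $S$ we thus have $\ddot\mu=4\,\bE_S[\dot\mu_S\otimes\dot\mu_{S^c}]$. Subtracting the same identity for $\mu'$ yields
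\[
\ddot\phi=4\,\bE_S\big[\dot\phi_S\otimes\dot\mu_{S^c}+\dot\mu'_S\otimes\dot\phi_{S^c}\big].
\]
The claim follows from~\eqref{eq:tensor} and Step 1.

\textit{Step 3.} By (M), $\|\phi(s)\|=W_1(\mu(s),\mu'(s))\le W_q(\mu(s),\mu'(s))\le t$ for all $s$. Let $\delta:=1/(8V)$ and $M:=\max_{s\in[0,\delta]}\|\dot\phi(s)\|$, which is finite because $\phi$ is a polynomial in $s$ and $\Xi$ is bounded. For $s\in[0,\delta]$, Step 2 gives
\[
\Big\|\dot\phi(s)-\frac{\phi(\delta)-\phi(0)}\delta\Big\|\le\frac1\delta\int_0^\delta8VM|s-u|\,{\rm d}u\le4VM\delta=\frac M2 .
\]
Hence $M\le2t/\delta+M/2$, that is, $M\le32Vt$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
\textit{First inequality.} Fix an admissible decomposition, ordered so that $t_i:=W_q(P^i,Q^i)$ is nondecreasing. Divide $[0,1]$ into consecutive intervals of lengths $w_i$. For $u$ in the $i$th interval, write $(P^{(u)},Q^{(u)},t(u)):=(P^i,Q^i,t_i)$. For $w\in[1/2,1]$ define the product distributions $A(w)$ and $A'(w)$ with factors
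\[
A_k(w):=\frac1w\int_0^wP_k^{(u)}\,{\rm d}u,\qquad A'_k(w):=\frac1w\int_0^wQ_k^{(u)}\,{\rm d}u .
\]
Then $A(1)=P$ and $A'(1)=Q$ by~\eqref{eq:mix}, and $W_q(A(w),A'(w))\le t(w)$ by (M). Convexity and~\eqref{eq:hel} give $\sH(A(w),P)^2\le2$, so $\sH(A(w),P^{(w)})^2\le8$ by the triangle inequality. Likewise, $\sH(A'(w),Q^{(w)})^2\le8$.

Outside finitely many points, the derivative of $A_k(w)$ is $(P_k^{(w)}-A_k(w))/w$, and similarly for $A'_k$. The derivative of $A(w)-A'(w)$ is therefore $\dot\phi(0)/w$, where $\phi$ is the path of Lemma~\ref{lem:speed} for $(A(w),P^{(w)},A'(w),Q^{(w)})$. Integrating over $w$ and using that $t$ is nondecreasing, we obtain
\[
W_1(P,Q)\le t(1/2)+64V\int_{1/2}^1t(w)\,{\rm d}w\le(2+64V)\sum_iw_it_i .
\]
Since $2+64V=C_0$, the first inequality follows.

\textit{Second inequality.} We may assume $P\ne Q$. Let $(X,Y)$ be an optimal coupling for $W_p:=W_p(P,Q)$, and let $R:=\rho(X,Y)$ and $r:=8W_p$. Consider the events
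\[
E_0:=\{R\le r\},\qquad E_j:=\{2^{j-1}r<R\le2^jr\},\quad j\ge1,
\]
with probabilities $e_j$. We keep only the finitely many indices with $e_j>0$. Markov's inequality gives $e_0\ge7/8$ and $e_j\le2^{-j-2}$ for $j\ge1$. Set $L_j:=\log(1/e_j)$, and let $\pi_k^j$ be the law of $(X_k,Y_k)$ given $E_j$.

The law of $X$ given $E_j$ has density at most $1/e_j$ with respect to $P$. By~\eqref{eq:superadd} and $H^2\le\KL$,
\begin{equation}\label{eq:marton}
\sum_kH({\rm pr}_{1\#}\pi_k^j,P_k)^2\le L_j,
\end{equation}
where ${\rm pr}_{1\#}$ denotes the first marginal. The same bound holds for the second marginals and $Q$. To meet~\eqref{eq:hel}, we dilute the rare events with $E_0$. For $j\ge1$ we have $L_j>1$, and we let
\[
\widetilde\pi_k^j:=\frac1{L_j}\pi_k^j+\Big(1-\frac1{L_j}\Big)\pi_k^0,\qquad w_j:=e_jL_j .
\]
Since $x\log(1/x)$ increases on $(0,1/8]$, we have $\sum_{j\ge1}w_j\le\sum_{j\ge1}2^{-j-2}(j+2)\log2=\log2<1$. Set $\widetilde\pi_k^0:=\pi_k^0$ and $w_0:=1-\sum_{j\ge1}w_j$. Let $P^j_k$ and $Q^j_k$ be the marginals of $\widetilde\pi_k^j$.

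The measure $\sum_jw_j\widetilde\pi_k^j=\sum_je_j\pi_k^j$ is the law of $(X_k,Y_k)$, so~\eqref{eq:mix} holds. By~\eqref{eq:marton} and convexity, $\sH(P^j,P)^2$ and $\sH(Q^j,Q)^2$ are at most $1+L_0\le2$. The decomposition is thus admissible. The couplings $\widetilde\pi^j_k$ show that $W_q(P^0,Q^0)\le r$ and $W_q(P^j,Q^j)\le2^jrL_j^{-1/q}+r$ for $j\ge1$. With $a:=1-1/q$ and $p':=p/(p-1)$, H\"older's inequality gives
\[
\sS(P,Q)\le r+\sum_{j\ge1}2^jr\,e_jL_j^a\le8W_p+2W_p\Big(\sum_{j\ge1}e_jL_j^{ap'}\Big)^{1/p'}.
\]
For $0\le b\le p'$ and $L>0$ we have $L^b\le(p')^be^{L/2}$. The last sum is therefore at most $(p')^{ap'}\sum_{j\ge1}\sqrt{e_j}\le\frac32(p')^{ap'}$. This proves the second inequality.

Finally, $W_p\le D^{1/p'}W_1^{1/p}$. Choosing $p'=2+\log(D/W_1)$ gives $W_p\le eW_1$, and~\eqref{eq:log} follows.
\end{proof}

For discrete marginals, the formula can be evaluated by convex programming. Fix $\tau\in(0,D]$, let $J:=\lceil\log_2(D/\tau)\rceil$, and let $t_j:=2^j\tau$ for $j=0,\ldots,J$. The variables of the next program are weights $w_j\ge0$ and nonnegative measures $\pi_k^j$ on $\operatorname{supp}P_k\times\operatorname{supp}Q_k$.

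\begin{prop}\label{prop:socp}
\longthmtitle{Finite convex program} Suppose that all $P_k$ and $Q_k$ have at most $N$ atoms, and let $\sS_\tau(P,Q)$ be the value of
\begin{equation}\label{eq:socp}
\begin{aligned}
\min_{w_j,\pi_k^j}\quad&\textstyle\sum_jw_jt_j\\
{\rm s.t.}\quad&\textstyle\sum_j\pi_k^j\in\mathcal C(P_k,Q_k)&&\text{for all }k\\
&|\pi_k^j|=w_j&&\text{for all }k,j\\
&\textstyle\sum_k\int\rho_k^q\,{\rm d}\pi_k^j\le w_jt_j^q&&\text{for all }j\\
&\textstyle\sum_kH({\rm pr}_{1\#}\pi_k^j,w_jP_k)^2\le2w_j&&\text{for all }j\\
&\textstyle\sum_kH({\rm pr}_{2\#}\pi_k^j,w_jQ_k)^2\le2w_j&&\text{for all }j.
\end{aligned}
\end{equation}
For $q=\infty$, the third constraint means that each $\pi_k^j$ vanishes where $\rho_k>t_j$. Then~\eqref{eq:socp} is a second-order cone program with $O(nN^2(J+1))$ variables and constraints, and
\[
\sS(P,Q)\le\sS_\tau(P,Q)\le2\,\sS(P,Q)+\tau .
\]
\end{prop}

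The proof is in the Appendix. By comparison, the linear program that defines $W_1(P,Q)$ has up to $N^{2n}$ variables. If $P\neq Q$, the choice $\tau=\max_kW_1(P_k,Q_k)\le W_1(P,Q)$ makes the guarantee purely multiplicative.

\section{Ambiguity balls with a data-driven radius}\label{sec:radius}

Here we answer the second question of Section~\ref{sec:problem} for $q=2$. Suppose that $2N$ samples are available, and let $\PN$ and $\widetilde{\bm P}_\xi^N$ be the product empirical distributions of the two halves. Comparing two halves of a sample is the classical maximum discrepancy method~\cite{BBL02}. Theorem~\ref{thm:formula} makes it computable for product empirical distributions. Given $\beta\in(0,1)$, define
\[
\tau:=\frac D{\sqrt N},\qquad\sigma:=D\sqrt{\frac{\log(4/\beta)}N},\qquad\widehat\eps:=C_0\,\sS_\tau(\PN,\widetilde{\bm P}_\xi^N)+2\sigma .
\]

\begin{thm}\label{thm:radius}
\longthmtitle{Nearly smallest radius for every distribution} Let $q=2$. The radius $\widehat\eps$ is obtained from a second-order cone program with $O(nN^2\log(2N))$ variables and constraints. For every product distribution $P_\xi$, with probability at least $1-\beta$,
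\[
P_\xi\in\mathcal B_1(\PN,\widehat\eps)\qquad\text{and}\qquad\widehat\eps\le C\sqrt{\log(2N)}\,\big(W_1(\PN,P_\xi)+\sigma\big),
\]
where $C$ is a universal constant.
\end{thm}

\begin{proof}
Let $U:=W_1(\PN,P_\xi)$ and $U':=W_1(\PN,\widetilde{\bm P}_\xi^N)$. The factors of $\widetilde{\bm P}_\xi^N$ are independent and unbiased, so $\bE\widetilde{\bm P}_\xi^N=P_\xi$. Jensen's inequality and the triangle inequality give $\bE U\le\bE U'\le2\,\bE U$.

The observations $\xi_k^i$ are independent over both $i$ and $k$. Changing one of them changes $U$ and $U'$ by at most $\operatorname{diam}(\Xi_k)/N$, and $\sum_k\operatorname{diam}(\Xi_k)^2=D^2$. By McDiarmid's inequality~\cite{BLM13}, each of $U$ and $U'$ deviates from its mean by more than $\sigma$ with probability at most $2e^{-N\sigma^2/D^2}=\beta/2$. Outside these two events,
\[
U\le U'+2\sigma\qquad\text{and}\qquad U'\le2U+3\sigma .
\]
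The first bound, Theorem~\ref{thm:formula}, and Proposition~\ref{prop:socp} give $U\le\widehat\eps$. The function $u\mapsto u(2+\log(D/u))^{1/2}$ increases on $(0,D]$, so~\eqref{eq:log} yields
\[
\sS(\PN,\widetilde{\bm P}_\xi^N)\le30\max\{U',\tau\}\big(2+\tfrac12\log N\big)^{1/2}.
\]
The bound on $\widehat\eps$ now follows from Proposition~\ref{prop:socp}, $U'\le2U+3\sigma$, and $\tau\le\sigma$.
\end{proof}

No ball around $\PN$ with radius below $W_1(\PN,P_\xi)$ contains $P_\xi$. Thus $\widehat\eps$ adapts to the intrinsic dimension, the regularity, and the scale of each component without knowing them. The term $\sigma$ is of parametric order. For Euclidean components, $W_1(\PN,P_\xi)$ is at least the error of the sample mean, whose mean square is $\sum_k\operatorname{tr}\operatorname{Cov}(\xi_k)/N$.

\begin{rem}
\longthmtitle{Solving the DRO problem} Since $\mathcal B_1(\PN,\widehat\eps)$ is an ordinary Wasserstein ball, the duality of~\cite{MK18,GK23} applies. For a cost that is convex in $x$ and $L$-Lipschitz in $\xi$, problem~\eqref{eq:DRO} becomes the convex stochastic program
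\[
\inf_{x\in\mathcal X,\;0\le\lambda\le L}\ \lambda\widehat\eps+\bE_{\zeta\sim\PN}\Big[\max_{\xi\in\Xi}\{f(x,\xi)-\lambda\rho(\zeta,\xi)\}\Big].
\]
A sample from $\PN$ takes $n$ random draws, so stochastic approximation~\cite{NJLS09} can be used without listing the atoms. If one instead clusters the center component-wise, as in~\cite{COB25}, the new center is again a product. Program~\eqref{eq:socp} then also bounds the required inflation of the radius.
\end{rem}

\section{Example: bimodal components}\label{sec:example}

In the power dispatch example of~\cite{COB25}, each marginal is supported on two disjoint intervals with masses $0.4$ and $0.6$. With many components of this kind, no choice of transport budgets attains the optimal size.

\begin{prop}\label{prop:gap}
\longthmtitle{Size of MTHs} Let $\Xi_k=[0,1]$. Suppose that each $P_{\xi_k}$ gives no mass to some open interval of length $g$, and mass between $1/4$ and $3/4$ to each side of it. There are universal constants $c,C>0$ such that the following holds with probability at least $1-C/n$. For every order $s\in[1,\infty)$ and all budgets $\bm\eps$ with $P_\xi\in\mathcal T_s(\PN,\bm\eps)$, there is a product distribution $R\in\mathcal T_s(\PN,\bm\eps)$ with
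\[
W_1(R,P_\xi)\ge\bE_R[\operatorname{dist}(\xi,\operatorname{supp}P_\xi)]\ge c\,g\min\Big\{\frac n{\sqrt N},\Big(\frac n{\sqrt N}\Big)^{1/q}\Big\}.
\]
\end{prop}

The proof is in the Appendix. The budgets may depend on the data and even on $P_\xi$. Since $R$ is a product, the bound also applies to the nonconvex Wasserstein hyperrectangles of~\cite{COB23}, which consist of the product distributions in the MTH. All of these sets need order $n^2$ samples to become small.

For instance, let $q=2$, let $N$ be of order $n^{7/4}$, and consider the $1$-Lipschitz cost $\operatorname{dist}(\cdot,\operatorname{supp}P_\xi)$, whose true expectation is zero. With high probability, its worst-case expectation over any MTH that contains $P_\xi$ grows at least like $n^{1/16}$. Over the ball of Theorem~\ref{thm:minimax}(i) it is $O(n^{-1/8})$.

\section{Conclusion}

We determined the minimax Wasserstein size of ambiguity sets for independent components, jointly in the number of components and the number of samples. Adding up component-wise transport costs gives the optimal order when $p=q$. For $p<q$ it can lose a power of $n$, because it ignores couplings that move many components together. We captured these couplings in a tensorization formula for the $1$-Wasserstein distance, and used it to compute a nearly smallest radius for each distribution.

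Three questions remain open. Our minimax bounds differ by a logarithm when $d\in\{2p,2q\}$. We do not know whether the logarithm in~\eqref{eq:log} is necessary. Finally, we proved the formula only for $W_1$, and its extension to $1<p<q$ requires a substitute for Kantorovich--Rubinstein duality. Practical use of the data-driven radius would also call for a smaller constant $C_0$.

\appendix

\section{Technical proofs}

\subsection{Proofs from Section~\ref{sec:minimax}}

Here $c$ and $C$ denote positive constants that depend only on $p,q,d$ and may change between lines. Let $\alpha:=p/q$ and
\[
\varphi(h):=\begin{cases}n^{1/(2q)}\min\{h^{1/p},h^{1/q}\}&\text{if }p\le q,\\
\max\{(\sqrt n\,h)^{1/p},(\sqrt n\,h)^{1/q}\}&\text{if }p>q.\end{cases}
\]
This function is nondecreasing, and $\varphi(\lambda h)\le\lambda\varphi(h)$ for $\lambda\ge1$. The rate~\eqref{eq:rate} can be written as
\begin{equation}\label{eq:rate:max}
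r(n,N)=\max_{1\le\kappa\le N^{1/d}}\kappa^{-1}\varphi\Big(\sqrt{n\kappa^d/N}\Big).
\end{equation}
Indeed, the maximized expression is the minimum (if $p\le q$) or the maximum (if $p>q$) of two power functions of $\kappa$, with exponents $d/(2p)-1$ and $d/(2q)-1$. If $2p<d<2q$ and $N>n$, it peaks at $\kappa=(N/n)^{1/d}$. In all other cases it peaks at an endpoint, and evaluating it there gives~\eqref{eq:rate}.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(i)]
Write $P_k:=P_{\xi_k}$ and $\widehat P_k:=P^N_{\xi_k}$. Let $\mathcal D_j$, $j\ge0$, be the nested partitions of $[0,1]^d$ into $2^{jd}$ dyadic cells of diameter $2^{-j}$. Define the product distribution $\mu^j$ with factors
\[
\mu_k^j:=\sum_{F\in\mathcal D_j}\widehat P_k(F)\,P_k(\cdot\,|F).
\]
This is well defined almost surely, since cells with $P_k(F)=0$ contain no samples. We have $\mu^0=P_\xi$. Let $J:=\lfloor d^{-1}\log_2N\rfloor$. The distributions $\mu^J_k$ and $\widehat P_k$ give the same mass to each cell of $\mathcal D_J$, so
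\begin{equation}\label{eq:last}
W_p(\mu^J,\PN)\le n^{1/q}2^{-J}\le2n^{1/q}N^{-1/d}\le2\,r(n,N),
\end{equation}
where the last step takes $\kappa=N^{1/d}$ in~\eqref{eq:rate:max}.

\textit{One level.} For $F\in\mathcal D_j$ with $\widehat P_k(F)>0$, let $a_{k,F}$ and $b_{k,F}$ be the distributions that $P_k(\cdot\,|F)$ and $\widehat P_k(\cdot\,|F)$ induce on the $2^d$ children of $F$. Set
\[
h_j^2:=\sum_k\sum_{F\in\mathcal D_j}\widehat P_k(F)\,H(a_{k,F},b_{k,F})^2 .
\]
We couple $\mu^j$ and $\mu^{j+1}$ in three stages. First, draw common cells $F_k\in\mathcal D_j$ independently, with probabilities $\widehat P_k(F_k)$. Next, draw two vectors of children from a coupling of $\bigotimes_ka_{k,F_k}$ and $\bigotimes_kb_{k,F_k}$. Finally, independently for each $k$, draw a point in each of the two children from $P_k$ conditioned on that child, using the same point if the children agree. If $B$ of the children disagree, the resulting vectors are at distance at most $2^{-j}B^{1/q}$.

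Let $h^2:=\sum_kH(a_{k,F_k},b_{k,F_k})^2$, whose mean over the cells is $h_j^2$. If $p\le q$, we use the coupling of Lemma~\ref{lem:hamming} in the second stage. Since $\min\{h,h^\alpha\}$ is concave in $h^2$, this gives $\bE B^\alpha\le n^{\alpha/2}\min\{h_j,h_j^\alpha\}$. If $p>q$, we use independent maximal couplings. Then $B$ is a sum of independent Bernoulli variables with mean $m\le\sqrt n\,h_j$, and Rosenthal's inequality~\cite{BLM13} gives $\bE B^\alpha\le C\max\{m,m^\alpha\}$. In both cases,
\begin{equation}\label{eq:level}
W_p(\mu^j,\mu^{j+1})\le C2^{-j}\varphi(h_j).
\end{equation}

\textit{Summation over the levels.} By $H^2\le\KL$ and the chain rule, $h_j^2$ is at most the sum over $k$ of the relative entropies of $\widehat P_k$ with respect to $P_k$ on the partition $\mathcal D_{j+1}$. These $n$ terms are independent. With $K_j:=2^{(j+1)d}$, the bound~\eqref{eq:agrawal} and Markov's inequality give
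\[
\bP\big(\tfrac N2h_j^2>nK_j+(j+1)+\log(1/\beta)\big)\le\beta e^{-(j+1)} .
\]
Let $u:=1+\log(1/\beta)/n$. With probability at least $1-\beta$, we thus have $h_j^2\le Cu\,n2^{jd}/N$ for all $j\ge0$. On this event, \eqref{eq:last} and~\eqref{eq:level} yield
\[
W_p(P_\xi,\PN)\le2\,r(n,N)+C\sqrt u\sum_{j=0}^{J-1}2^{-j}\varphi\Big(\sqrt{n2^{jd}/N}\Big).
\]
Each summand is at most $r(n,N)$ by~\eqref{eq:rate:max}. The sum splits into at most two geometric series, with ratios $2^{d/(2p)-1}$ and $2^{d/(2q)-1}$. It is therefore at most $C\,r(n,N)$ if $d\notin\{2p,2q\}$, and at most $J\,r(n,N)$ in any case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(ii) and (iii)]
It suffices to treat $p\le q$. Indeed, for $p>q$, the distance $W_p$ for the $\ell_q$ metric dominates both $W_q$ for the $\ell_q$ metric and $W_p$ for the $\ell_p$ metric, whose rates are $r_q$ and $r_p$.

Fix an integer $\kappa\ge1$ with $K:=\kappa^d\le N$. Choose $2K$ points of $[0,1]^d$ at mutual distance at least $1/(2\kappa)$, and label them by pairs $(l,b)\in[K]\times\{-1,1\}$. Let $\eta:=\frac18\sqrt{K/N}$ and $h:=\sqrt n\,\eta$. For $\omega\in\{-1,1\}^{n\times K}$, let $P^\omega$ be the product distribution with factors
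\[
P_k^\omega(l,b):=\frac{1+\eta\,\omega_{kl}\,b}{2K}.
\]

\textit{Step 1: the signs cannot be recovered.} If $\omega$ and $\omega'$ differ in one entry, the relative entropy between the laws of the $N$ samples is
\[
\frac NK\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{3N\eta^2}K=\frac3{64}.
\]
By Pinsker's inequality, these laws are at total variation distance at most $1/4$. Let $\omega$ be uniformly distributed. Then any estimator $\widehat\omega$ errs in each entry with probability at least $3/8$. The fraction of wrong entries lies in $[0,1]$ and has mean at least $3/8$, so it is at least $1/4$ with probability at least $1/6$. Consequently, there is a fixed $\omega$ under which
\begin{equation}\label{eq:assouad}
\bP(\text{$\widehat\omega$ and $\omega$ differ in at least $nK/4$ entries})\ge1/6 .
\end{equation}

\textit{Step 2: separation.} Suppose that $\omega$ and $\omega'$ differ exactly on a set $T$ of at least $nK/4$ entries. We claim that
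\begin{equation}\label{eq:separation}
W_p(P^\omega,P^{\omega'})\ge c\,\kappa^{-1}\varphi(h).
\end{equation}
For a point with components $(l_k,b_k)$, let $Z$ be the sum of $\omega_{kl_k}b_k$ over all $k$ with $(k,l_k)\in T$. Under $P^\omega$, this is a sum of $n$ independent variables with values in $\{-1,0,1\}$. The $k$th of them has mean $\eta v_k$ and second moment $v_k$, where $v_k$ is the fraction of indices $l$ with $(k,l)\in T$. Note that $\sum_kv_k\in[n/4,n]$. With $L:=\max\{\sqrt n,n\eta\}$, we get
\[
\bE_\omega Z^2\ge\frac n8+\frac{n^2\eta^2}{16}\ge\frac{L^2}{16},\qquad\bE_\omega Z^4\le CL^4 .
\]
The Paley--Zygmund inequality gives $P^\omega(|Z|\ge L/8)\ge c$.

Let $\psi(z):=\max\{-L,\min\{z,L\}\}$ and $\theta:=\operatorname{artanh}\eta\ge\eta$. Flipping the signs that contribute to $Z$ shows that $P^\omega(Z=z)=e^{2\theta z}P^\omega(Z=-z)$. Since $\eta L\ge h$,
\[
\bE_\omega\psi(Z)=\bE_\omega\big[\psi(|Z|)\tanh(\theta|Z|)\big]\ge cL\min\{1,h\}.
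\]
The law of $Z$ under $P^{\omega'}$ is the law of $-Z$ under $P^\omega$, so $\bE_{\omega'}\psi(Z)=-\bE_\omega\psi(Z)$.

Consider any coupling $(X,Y)$ of $P^\omega$ and $P^{\omega'}$, and let $B$ be the number of unequal components. Then
\[
|\psi(Z(X))-\psi(Z(Y))|\le2\min\{B,L\}\le2L^{1-\alpha}B^\alpha .
\]
Taking expectations yields $\bE B^\alpha\ge cL^\alpha\min\{1,h\}=c\,n^{\alpha/2}\min\{h,h^\alpha\}$. Since $\rho(X,Y)^p\ge(2\kappa)^{-p}B^\alpha$, this proves~\eqref{eq:separation}.

\textit{Step 3: conclusion.} Let $\kappa$ be the integer part of a maximizer in~\eqref{eq:rate:max}. The right-hand side of~\eqref{eq:separation} is then at least $c\,r(n,N)$. For (ii), let $P^{\widehat\omega}$ be a member of the family that is closest to $\widehat P$. Then $W_p(\widehat P,P^\omega)\ge\frac12W_p(P^{\widehat\omega},P^\omega)$, and the claim follows from~\eqref{eq:assouad} and~\eqref{eq:separation}. For (iii), let $P^{\widehat\omega}$ be the first member of the family, in a fixed order, that lies in $\mathcal P^N$, or an arbitrary member if there is none. With probability at least $1/6-1/12$, the event in~\eqref{eq:assouad} occurs and $P^\omega\in\mathcal P^N$. The set then contains both $P^\omega$ and $P^{\widehat\omega}$, and~\eqref{eq:separation} bounds its diameter from below.
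\end{proof}

\subsection{Proofs from Section~\ref{sec:formula}}

\begin{proof}[Proof of Proposition~\ref{prop:socp}]
Given a feasible point of~\eqref{eq:socp}, discard the indices with $w_j=0$ and let $P_k^j,Q_k^j$ be the marginals of $\pi_k^j/w_j$. These form an admissible decomposition with $W_q(P^j,Q^j)\le t_j$. Hence $\sS\le\sS_\tau$.

Conversely, take an admissible decomposition with positive weights $v_i$, and choose optimal couplings $\gamma_k^i$ for $W_q(P_k^i,Q_k^i)$. By~\eqref{eq:mix}, these are supported on $\operatorname{supp}P_k\times\operatorname{supp}Q_k$. Assign to each $i$ the least $j$ with $t_j\ge W_q(P^i,Q^i)$. Such a $j$ exists because $t_J\ge D$, and it satisfies $t_j\le2W_q(P^i,Q^i)+\tau$. Let $w_j$ and $\pi_k^j$ be the sums of $v_i$ and of $v_i\gamma_k^i$ over the indices assigned to $j$. By convexity and homogeneity of $H^2$, this is a feasible point. Its objective value is at most $2\sum_iv_iW_q(P^i,Q^i)+\tau$, so $\sS_\tau\le2\sS+\tau$.

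All constraints except the last two are linear. Writing $m_k^j:={\rm pr}_{1\#}\pi_k^j$, the fourth one reads
\[
\sum_k\sum_{x\in\operatorname{supp}P_k}\sqrt{w_jP_k(x)\,m_k^j(x)}\ge(n-1)w_j .
\]
Each square root is the geometric mean of two nonnegative linear functions of the variables. It can be represented with one auxiliary variable and one three-dimensional second-order cone. The fifth constraint is handled in the same way.
\end{proof}

\subsection{Proofs from Section~\ref{sec:example}}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Let $b_k$ be the absolute difference between the masses that $P^N_{\xi_k}$ and $P_{\xi_k}$ give to the left side of the gap, and let $\Sigma:=\sum_kb_k$. The $b_k$ are independent, with $3/(16N)\le\bE b_k^2\le1/(4N)$ and $\bE b_k^4\le C/N^2$. H\"older's inequality gives $\bE b_k\ge c/\sqrt N$. By Chebyshev's inequality, $\Sigma\ge cn/\sqrt N$ with probability at least $1-C/n$.

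Suppose that the coupling $\pi$ certifies $P_\xi\in\mathcal T_s(\PN,\bm\eps)$. Its $k$th marginal pair couples $P^N_{\xi_k}$ and $P_{\xi_k}$ at cost at most $\eps_k^s$, and it carries mass at least $b_k$ across the gap. Stop an amount $b_k$ of this mass at the midpoint of the gap, and let $R_k$ be the resulting second marginal. This does not increase the cost, so the product of the modified couplings shows that $R:=\bigotimes_kR_k$ lies in the MTH.

Under $R$, the number $B$ of components located at their midpoints is a sum of independent Bernoulli variables with mean $\Sigma$. Thus $\bE B^2\le\Sigma+\Sigma^2$, and the Paley--Zygmund inequality gives $R(B>\Sigma/2)\ge\frac18\min\{1,\Sigma\}$. On this event $B\ge\frac12\max\{1,\Sigma\}$. Since $\operatorname{dist}(\xi,\operatorname{supp}P_\xi)\ge\frac g2B^{1/q}$, we obtain
\[
\bE_R[\operatorname{dist}(\xi,\operatorname{supp}P_\xi)]\ge\frac g{32}\min\{\Sigma,\Sigma^{1/q}\}.
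\]
The distance function is $1$-Lipschitz and vanishes $P_\xi$-almost surely, so the left-hand side is at most $W_1(R,P_\xi)$.
\end{proof}

\end{document}
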